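# Conservative State Value Estimation Can Cancel Model Error to Every Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline reinforcement learning often relies on a dynamics model, and the model is always somewhat wrong. The usual guarantees pay for this at first order in the model error. Doubly robust methods pay at second order, but they need density ratios. We show that neither order is a barrier if the value function lies in a known class and the model is used only to decide where values are penalized.

Let $\varepsilon_q$ be the $L^q$ norm of the model's relative error on the data, $H$ the effective horizon, and $C$ the concentrability of the target policy. From $n$ transitions and $N$ candidate value functions, our estimator returns a lower confidence bound that is valid for every model. Its error is at most
$$\tilde O\Big(\sqrt{CH\log N/n}\Big)+C\big(c\sqrt H\,\varepsilon_q\big)^q\qquad\text{for all } q\ge2\text{ simultaneously},$$
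where $c$ is a universal constant. It needs only one-step predictions at dataset states, with no Bellman completeness and no density ratios.

We prove a matching lower bound at every order $q$, which holds even for learners that know the whole model. For uniformly bounded relative error we find the exact minimax exponent. The rate $n^{-1/2}$ is attainable when the error is below $\sqrt{(1-\gamma)/(1+3\gamma)}$ and unattainable above it.

## 1 Introduction

Offline reinforcement learning (RL) chooses a policy from a fixed set of transitions. Values estimated from such data can be far too high where coverage is poor, so successful methods make their estimates conservative [2, 3].

Conservative State Value Estimation (CSVE), due to Chen et al. [1], gives the dynamics model an unusually small role. Its Bellman targets come from real transitions, and the model predicts one step ahead to select the states whose values are pushed down. Chen et al. argue that this relaxes the demands on the model, and their Appendix C reports that scores depend only weakly on its prediction error. Their theorems do not address model error. This leaves a basic question: *how accurate must a model be if it only tells us where to be conservative?*

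Some side information is necessary, since a correct value class and good coverage alone do not make offline RL tractable [4, 5]. An exact model is enough, since it makes Bellman residuals computable. We determine what happens between these extremes. Our contributions are:

- **Bias of every order.** A single estimator is conservative for every model and has bias at most $C(c\sqrt H\varepsilon_q)^q$ for all $q\ge2$ (Theorem 3.2). It is not told $C$, $q$ or $\varepsilon_q$. For Gaussian models the bias bound is smaller than any power of the prediction error. Maximizing the estimate competes with every covered policy in the class (Theorem 3.4).
- **Optimality at every order.** For each fixed $q$, the bound is minimax optimal up to constants in the model error, horizon, coverage, class size and sample size (Theorem 5.1). Longer model rollouts cannot improve it.
- **A sharp threshold.** A uniform relative error $\eta<1$ leaves no bias. We compute the exact exponent of the minimax rate as a function of $\eta$ and $\gamma$ (Theorems 3.3 and 5.2).

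## 2 Preliminaries

**Offline Reinforcement Learning.** Consider an MDP on standard Borel spaces with known initial law $\rho$ and discount $\gamma\in[1/2,1)$. Put $H=1/(1-\gamma)$. Rewards lie in $[0,1-\gamma]$, so $V^\pi$, $Q^\pi$ and the return $J(\pi)$ lie in $[0,1]$.

The dataset $D$ has $n\ge2$ independent transitions with $(s,a)\sim\mu$ and $(r,s')\sim P(\cdot|s,a)$. Both $\mu$ and $P$ are unknown. Let $d^\pi$ be the normalized discounted occupancy of $\pi$. The concentrability $C_\pi\in[1,\infty]$ is the least $C$ with $d^\pi\le C\mu$.

**Model-based Offline RL.** We are given a next-state model $\hat P(\cdot|s,a)$ that is independent of $D$, such as a simulator or a fit to separate data. It need not predict rewards. Comparing next-state densities, define
$$\theta(s,a,s')=\min\Big\{1,\Big|\frac{P(s'|s,a)}{\hat P(s'|s,a)}-1\Big|\Big\},\qquad \varepsilon_q=\|\theta\|_{L^q(\mu\otimes\bar P)},\qquad \bar P=\frac{P+\hat P}2, \tag{1}$$
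with $\theta=1$ where only $\hat P$ vanishes. The numbers $\varepsilon_q$ are nondecreasing in $q$. Up to constants, $\varepsilon_2^2$ is the average squared Hellinger error. For $\eta<1$, the condition $\varepsilon_\infty\le\eta$ says that $(1-\eta)\hat P\le P\le(1+\eta)\hat P$ at $\mu$-almost every $(s,a)$. Nothing is assumed away from the data.

**Value Realizability.** For each policy $\pi$ of interest we know a class $\mathcal V$ of at most $N$ functions into $[0,1]$. We assume one of the following.

- **(V)** $V^\pi\in\mathcal V$, the action set is countable, and either $\pi$ is deterministic or the behavior policy $\pi_b(a|s)=\mu(a|s)$ is known.
- **(Q)** $Q^\pi\in\mathcal V$.

Both cases reduce to estimating the state values of a Markov chain.

**Lemma 2.1.** *Under (V) or (Q), the learner can convert $D$ into $n$ independent transitions $(x,r,x')$ of a Markov reward process whose value function is in $\mathcal V$ and whose return is $J(\pi)$. Its concentrability is at most $C_\pi$. The converted model has errors at most $3\varepsilon_q$, and a bound $\varepsilon_\infty\le\eta<1$ is preserved.*

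In Sections 3.1 and 4 we work with this chain and keep the symbols $P,\hat P,\mu,\rho,\varepsilon_q$ for it. Its value function, return and concentrability are $V$, $J$ and $C$. We write $PF$ and $\hat PF$ for conditional expectations given $x$, and $\mu[F]$ for an integral.

## 3 Conservative State Value Estimation with a Wrong Model

All proofs are in Appendix A.

### 3.1 Conservative Off-policy Evaluation

For $f\in\mathcal V$, let $Z_f=r+\gamma f(x')-f(x)\in[-1,1]$. Attach to $f$ a finite list $\mathcal W_f$ of weight functions with values in $[0,1/2]$, chosen without looking at $D$. Set $L=\log(2\sum_f|\mathcal W_f|/\delta)$. We say that $f$ *survives* if
$$\sum_{i=1}^n\Big(w(x_i)Z_{f,i}-w(x_i)^2Z_{f,i}^2\Big)\le L\qquad\text{for all }w\in\mathcal W_f. \tag{2}$$
The estimate is
$$\hat J=\min\{\rho[f]: f\text{ survives}\}, \tag{3}$$
with $\hat J=0$ if nothing survives.

As in CSVE, the linear part of (2) charges for high values at successor states and credits high values at dataset states. Here the successors are real, and the model enters only through the weights.

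**Lemma 3.1.** *With probability at least $1-\delta$, the function $V$ survives, so that $\hat J\le J$, and every survivor $f$ satisfies*
$$\mu\big[P(wZ_f-2w^2Z_f^2)\big]\le 4L/n\qquad\text{for all }w\in\mathcal W_f.$$

Thus no model can break conservatism. The main theorem shows how little accuracy is needed to make the estimate tight.

**Theorem 3.2.** *Use the weights of Section 4.1, for which $L\le\log(2N^2\ell^3/\delta)$ with $\ell=\lceil\log_2n\rceil+2$. There is a universal constant $c$ such that, for every model, with probability at least $1-\delta$,*
$$0\le J-\hat J\le c\sqrt{\frac{CHL}{n}}+\inf_{2\le q<\infty}C\big(c\sqrt H\,\varepsilon_q\big)^q. \tag{4}$$
*The left inequality also holds when $C=\infty$.*

The infimum vanishes when $c\sqrt H\varepsilon_\infty<1$. The next result finds the right constant for uniform errors and covers larger ones too. For $\eta\in(0,1)$ put
$$R=\frac{1+\eta}{1-\eta},\qquad \mathsf m_\eta(\beta)=\frac{1-\eta}2R^{\beta}+\frac{1+\eta}2R^{-\beta}.$$
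This function is strictly convex and equals $1$ at $\beta=0$ and $\beta=1$. Let $p=p(\eta,\gamma)>1$ be the unique solution above $1$ of $\gamma\,\mathsf m_\eta(p)=1$.

**Theorem 3.3.** *Suppose $\varepsilon_\infty\le\eta<1$ and use the weights of Section 4.2. With probability at least $1-\delta$, for all $\beta\in(1,2]$ with $\beta<p$,*
$$0\le J-\hat J\le 2H\Big(\frac{1-\gamma}{1-\gamma\,\mathsf m_\eta(\beta)}\Big)^{1/\beta}\Big(\frac{11CL}{n}\Big)^{1-1/\beta}. \tag{5}$$

**Remark 1.** For fixed $C$ and $H$, the bias in (4) is $O(n^{-1/2})$ as soon as $\varepsilon_q=O(n^{-1/(2q)})$ for some $q$. The case $q=2$ is the $n^{-1/4}$ requirement familiar from doubly robust estimation. Any polynomial rate of model learning suffices if it holds in a high enough norm.

**Remark 2.** CSVE uses Gaussian models. Suppose $P$ and $\hat P$ are Gaussian with the same covariance, and their means are within Mahalanobis distance $\sigma\le1$ on the data. Since $\theta\le2|\log(P/\hat P)|$, we have $\varepsilon_q\le3\sigma\sqrt q$. Taking $q$ of order $1/(H\sigma^2)$ bounds the bias by $O(C)\exp(-\Omega(1/(H\sigma^2)))$.

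**Remark 3.** Given an ensemble of models, pool their weight lists. Then (4) holds for the best member, and $L$ grows by the logarithm of the ensemble size. No member needs to be correct.

**Remark 4.** Since $\mathsf m_\eta(2)=(1+3\eta^2)/(1-\eta^2)$, we may take $\beta=2$ in (5) exactly when
$$\eta<\eta_c:=\sqrt{\frac{1-\gamma}{1+3\gamma}}. \tag{6}$$
At $\gamma=0.99$, every transition probability may be wrong by 5%, however large $n$ is, and the rate is still $n^{-1/2}$.

**Comparison with prior work:** Planning in a fixed model incurs first-order bias [6, 7]. The partial-coverage guarantees of [8, 9] assume a class containing the true model. Model-free guarantees assume Bellman completeness [10] or realizable density ratios [11]. Theorem 3.2 assumes none of these. To our knowledge it is the first offline RL guarantee with bias of order higher than two in the error of a black-box model.

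### 3.2 Safe Policy Improvement Guarantees

Let $\Pi$ be a finite policy class whose members each satisfy (V) or (Q). Compute $\hat J(\pi)$ at confidence level $\delta/|\Pi|$ and choose $\hat\pi\in\arg\max_\pi\hat J(\pi)$.

**Theorem 3.4.** *There is a universal $c$ such that, with probability at least $1-\delta$, we have $J(\hat\pi)\ge\hat J(\hat\pi)$ and, for all $\pi\in\Pi$ with $C_\pi<\infty$ and all $q\ge2$,*
$$J(\hat\pi)\ge J(\pi)-c\sqrt{\frac{C_\pi H\log(N|\Pi|\ell/\delta)}n}-C_\pi\big(c\sqrt H\,\varepsilon_q\big)^q.$$

If $\mu=d^{\pi_b}$ and $\pi_b\in\Pi$, this gives safe improvement over the behavior policy with $C_{\pi_b}=1$.

## 4 Methodology

The weights for $f$ come from comparing it with each rival $g\in\mathcal V$. Put
$$\Delta=g-f,\qquad W=\Delta(x)-\gamma\Delta(x')=Z_f-Z_g.$$
If $g=V$, then $PW=PZ_f$ is the Bellman residual of $f$. Since $W$ contains no reward, the model can predict it. We place weight only where the predicted residual exceeds a margin.

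### 4.1 Weights for Errors of Every Order

For $q\ge2$, $\kappa\in(0,1]$ and $0<u\le1$, define
$$\varphi(u)=\exp\big(q(u^{1/q}-\kappa^{1/q})\big),\qquad \psi(u)=u\varphi(u),\qquad \psi'(u)=(1+u^{1/q})\varphi(u). \tag{7}$$
Set all three to zero for $u\le0$. Define the following functions of $(x,x')$:
$$\begin{aligned}
Y&=\psi'(\Delta(x))\,W, & B&=Y-\psi(\Delta(x))+\gamma\psi(\Delta(x')),\\
U&=(g(x)-\gamma g(x'))^2+H^{-2},\qquad & S&=B+\kappa\,\varphi(\Delta(x))^2\,U.
\end{aligned} \tag{8}$$
The weight is
$$w(x)=10^{-6}\,\kappa\,\psi'(\Delta(x))\;\mathbf 1\big\{\hat P(Y-S/100)(x)>0\big\}. \tag{9}$$
The list $\mathcal W_f$ contains (9) for every $g\in\mathcal V$, every $\kappa\in\{2^{-j}:0\le j<\ell\}$, and every $q\in[2,\ell]$ that is a multiple of $1/\ell$.

The margin $S$ has two properties. It is large enough to absorb the model error up to a remainder proportional to $\theta^q$ (Lemma A.2). It is also small enough that its total along a trajectory is controlled by the total positive residual (Lemma A.3). The potential $\psi$ achieves both because its curvature varies with scale. Where the candidates differ by $u$, it tolerates relative errors of order $u^{1/q}/\sqrt H$.

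### 4.2 Weights for Uniform Errors

Let $\mathcal U(x)$ be the set of probability laws between $(1-\eta)\hat P(\cdot|x)$ and $(1+\eta)\hat P(\cdot|x)$. For each rival $g$, use the single weight
$$w=k/8,\qquad k(x)=\Big(\min_{P'\in\mathcal U(x)}P'W\Big)_+\in[0,2]. \tag{10}$$
The minimum is attained by multiplying $\hat P$ by $1+\eta$ below a median of $W$ and by $1-\eta$ above it, adjusting any atom at the median to preserve total mass.

### 4.3 Discussion on implementation choices

The model is queried for one step, at dataset states only. Samples suffice: Theorem 3.2 remains true if, for each transition, the expectation in (9) is replaced by an average of $n^2$ fresh model draws. The procedure enumerates pairs of candidates, so its cost is polynomial in $n$, $N$ and $|\Pi|$. The numerical constants in (9) and in the proofs are not optimized.

## 5 Optimality

Fix $\gamma$, $C\ge4$ and $N\ge2$. Consider all instances of Section 3.2 in which $|\Pi|\le N$, a best policy in $\Pi$ has concentrability at most $C$, and $\varepsilon_q\le\varepsilon$. The learner knows everything except $P$ and $\mu$. In particular, it may roll out $\hat P$ for any length from any state.

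Let $\mathfrak R_n(q,\varepsilon)$ be the infimum of the $t$ for which some learner guarantees $\max_{\pi\in\Pi}J(\pi)-J(\hat\pi)\le t$ with probability at least $0.8$ on every such instance. Both theorems below hold under (V) and under (Q).

**Theorem 5.1.** *There is a universal $c'>0$ such that, for all $q\in[2,\infty)$, $\varepsilon\in(0,1]$ and $n$,*
$$\mathfrak R_n(q,\varepsilon)\ge\Big(c'\min\big\{1,\;C^{1/q}\sqrt H\,\varepsilon\big\}\Big)^q. \tag{11}$$
*If $n\ge CH\log N/\varepsilon^2$, then, up to factors depending only on $q$,*
$$\mathfrak R_n(q,\varepsilon)\asymp\min\Big\{1,\ \sqrt{\frac{CH\log N}n}+CH^{q/2}\varepsilon^q\Big\}. \tag{12}$$

**Theorem 5.2.** *For fixed $\eta\in(0,1)$, as $n\to\infty$,*
$$\mathfrak R_n(\infty,\eta)=n^{-\min\{1/2,\;1-1/p(\eta,\gamma)\}+o(1)}.$$
*The rate is $\Theta(n^{-1/2})$ for $\eta<\eta_c$ and polynomially slower for $\eta>\eta_c$.*

The hard instances cover every policy and have a known behavior policy. The bound (11) needs only two policies and two candidate value functions.

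## 6 Related work

**Conservative Value Estimation:** CQL [2] and COMBO [3] penalize action values, and CSVE [1] penalizes state values. The restricted role of the model comes from [1], but our estimator differs from theirs and we do not use their theorems. Taking the smallest initial value over a version space is the approach of Xie et al. [10]. Zanette and Wainwright [12] define version spaces by weighted Bellman residuals. The test (2) is a standard betting statistic [13].

**Learning from Realizability:** Pairwise comparison of value functions originates with Xie and Jiang [14], under a stronger coverage condition. The closest algorithm to ours is the sign-flip selector of Liu et al. [15]. It derives Bellman tests from candidate models, one of which is assumed correct. Van der Laan, Syrgkanis and Kallus [16] use pairwise differences as critics, given coercivity or estimated occupancy ratios. Our lower bounds adapt the hidden state types of Foster et al. [4] and the aggregated dynamics of Jia et al. [5]. The new ingredient there is a sequence of random walks whose model error grows while their occupancy shrinks.

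**Model-Based Algorithms:** Wang et al. [9] bound differences of means by Hellinger distances and variances. Lemma A.2 plays the analogous role at every order. Rakhsha et al. [17] show that a wrong model can accelerate value iteration without biasing it, given access to the true Bellman operator.

**Theoretical Results:** Doubly robust evaluation has second-order bias given value and density-ratio estimates [18]. Higher-order insensitivity to nuisance error is known in partially linear regression with non-Gaussian residuals [19]. The proof of Lemma A.3 follows the Bellman-function method for Carleson embedding [20].

## 7 Conclusions

Given a realizable value class, a model that only selects where to penalize can be much less accurate than a model used for planning. Its unavoidable cost is of order $CH^{q/2}\varepsilon_q^q$ for each $q\ge2$. A uniform relative error below the threshold (6) preserves the rate $n^{-1/2}$. One-step predictions attain both limits.

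These results are statistical. They assume independent transitions and finite realizable classes, and they are not guarantees for the neural algorithm of [1]. An efficient version for large classes remains open.

## A Proofs

**Notation.** For the chain of Lemma 2.1, let $\nu=\sum_{t\ge0}\gamma^t\,\mathrm{Law}(x_t)$ and $K=CH$. For bounded $\Phi$,
$$\nu[\Phi-\gamma P\Phi]=\rho[\Phi],\qquad\text{and}\qquad\nu\le K\mu. \tag{13}$$
The next-state laws $P$ and $\hat P$ have densities $1+\xi$ and $1-\xi$ with respect to $\bar P$, where $\xi=(P-\hat P)/(P+\hat P)$. Treating $P\le2\hat P$ and $P>2\hat P$ separately gives $|\xi|\le\theta\le3|\xi|$.

### A.1 Reduction and conservatism

**Proof of Lemma 2.1.** Under (Q), take $x=(s,a)$ and $x'=(s',a')$, where the learner draws $a'\sim\pi(\cdot|s')$. Extend the model in the same way. Neither $C_\pi$ nor $\theta$ changes.

Under (V), take $x=s$ and put $\omega(s)=\inf_{a:\pi(a|s)>0}\pi_b(a|s)/\pi(a|s)$. Keep a transition with probability $\omega(s)\pi(a|s)/\pi_b(a|s)$. For deterministic $\pi$ this means keeping it when $a=\pi(s)$. Replace each discarded transition by a zero-reward loop at an extra state, where the model is exact and all candidates vanish.

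Kept pairs have measure $\mu(ds)\omega(s)\pi(a|s)\le\mu(ds,a)$. From $d^\pi(ds)\pi(a|s)\le C_\pi\mu(ds)\pi_b(a|s)$ we get $d^\pi(ds)\le C_\pi\omega(s)\mu(ds)$.

The new model averages $\hat P$ over $\pi$. The map $(y,z)\mapsto|y-z|^q/(y+z)^{q-1}$ is convex, so averaging does not increase the $L^q$ norm of $\xi$. Now use $|\xi|\le\theta\le3|\xi|$. Averaging also preserves $|P-\hat P|\le\eta\hat P$. ∎

**Proof of Lemma 3.1.** Fix $f$ and $w$. Let $y=wZ_f\in[-1/2,1/2]$ and $X=y-y^2$.

We have $e^X\le1+y$. If $f=V$, then $\mathbb Ey=0$, and Markov's inequality gives $\Pr(\sum_iX_i>L)\le e^{-L}$.

For any $f$, we have $X^2\le3y^2$ and therefore
$$e^{-X/3}\le1-X/3+X^2/9\le1-(y-2y^2)/3.$$
Hence $\sum_iX_i\ge n\,\mathbb E[y-2y^2]-3L$ except with probability $e^{-L}$. Take a union bound and use (2). ∎

### A.2 Bias of every order

Fix $q\ge2$ and $\kappa\in(0,1]$. Put $a=1/q$, $\bar\varphi=\min\{e^q,1/\kappa\}$ and $h(u)=u\psi'(u)-\psi(u)$. Thus $h(u)=u^{1+a}\varphi(u)$ for $u>0$, and $h(u)=0$ otherwise.

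**Lemma A.1 (The potential).** *Let $u,v\in[-1,1]$, $W=u-\gamma v$ and $B=\psi'(u)W-\psi(u)+\gamma\psi(v)$.*

*(a) $\psi$ is convex with subgradient $\psi'$. Also $\varphi\le\psi'\le2\varphi\le2\bar\varphi$ and $u\le\kappa+\psi(u)$.*

*(b) $\kappa\varphi(u)^2\le e^2\kappa+h(u)$, and $h(u/G)\ge h(u)/2$ for $G\in[1,5/4]$.*

*(c) $0\le B\le5\bar\varphi$ and $\varphi(u)W^2\le54B$.*

*(d) For $\lambda\in(0,1]$ and $\theta\in[0,1]$,*
$$\theta\,\psi'(u)|W|\le\lambda B+(50/\lambda)^qH^{q/2-1}\theta^q.$$

*Proof.* On $(0,1]$ we have $u\varphi'(u)/\varphi(u)=u^a\in(0,1]$. So $\varphi$ increases and $\varphi(u)/u$ does not increase. Also $\varphi(\kappa)=1$ and
$$\psi''(u)=\varphi(u)u^{a-1}(1+u^a+a)\ge\varphi(u)u^{a-1}.$$
At zero, $\psi'$ jumps upward. These facts give (a).

The first claim of (b) is clear if $\varphi(u)\le e$. Otherwise let $t=\log(u/\kappa)$. Then
$$1<\log\varphi(u)=\int_\kappa^uz^{a-1}dz\le u^at\le t.$$
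Since $e^z/z$ increases on $[1,\infty)$, we get $\varphi(u)\le e^{u^at}\le u^ae^t=u^{1+a}/\kappa$, which proves the claim. The second claim follows from $h(u/G)\ge G^{-2-a}h(u)$ and $(4/5)^{5/2}>1/2$.

For (c) and (d), write
$$B=\gamma b+h(u)/H,\qquad b=\psi(v)-\psi(u)-\psi'(u)(v-u)\ge0.$$
Thus $B\ge0$, and $|W|\le2$ gives $B\le5\bar\varphi$. The remaining claims are trivial for $u\le0$, so let $u>0$. Put $y=|v-u|$ and $m=u+y\le3$. We claim that
$$b\ge\tfrac13\varphi(u)m^{a-1}y^2.$$

- If $v\ge u$, then $\psi''\ge\varphi(u)m^{a-1}$ on $[u,v]$, which suffices.
- If $0\le v<u$, then for $z\in(v,u]$ we have $\psi''(z)\ge\varphi(u)m^{a-1}z/u$ and $z/u\ge(z-v)/y$. Insert these into $b=\int_v^u(z-v)\psi''(z)\,dz$.
- If $v<0$, then $b=h(u)+\psi'(u)|v|\ge\varphi(u)(u^{1+a}+|v|^{1+a})\ge2^{-a}\varphi(u)y^{1+a}$. Use $y^{a-1}\ge m^{a-1}$.

Since $\gamma\ge1/2$ and $u^{a-1}\ge m^{a-1}$, it follows that $B\ge\varphi(u)m^{a-1}(y^2/6+u^2/H)$. Next, $|W|\le y+u/H$ and $H\ge2$ give $W^2+m^2/H\le3y^2+3u^2/H$. Hence
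$$B\ge\tfrac1{18}\,\varphi(u)\,m^{a-1}\big(W^2+m^2/H\big). \tag{14}$$
As $m^{a-1}\ge1/3$, this proves (c).

For (d), put $\lambda'=\lambda/18$. Then
$$\theta\psi'(u)|W|\le2\varphi(u)\theta|W|\le\varphi(u)\Big(\lambda'm^{a-1}W^2+\frac{\theta^2m^{1-a}}{\lambda'}\Big).$$
If $\theta\sqrt H\le\lambda'm^a$, the second term in parentheses is at most $\lambda'm^{1+a}/H$. The whole expression is then at most $\lambda B$ by (14).

Otherwise $m^{1-a}=m^a(m^a)^{q-2}\le2(\theta\sqrt H/\lambda')^{q-2}$. The first term contributes at most $\lambda B$. The second contributes at most
$$2e^q(\lambda')^{1-q}H^{q/2-1}\theta^q\le(50/\lambda)^qH^{q/2-1}\theta^q.\qquad∎$$

Part (a) also shows that the weights (9) lie in $[0,1/2]$. Now fix $f$, take $g=V$, and use the quantities in (8). Define
$$A(x)=\hat P(Y-S/100)(x),\qquad \mathrm{err}(x)=10^{5q}H^{q/2-1}\,\bar P[\theta^q](x).$$

**Lemma A.2 (Exchanging the model and the truth).** *At every $x$,*
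$$P(Y-S/50)-\mathrm{err}\;\le\;A\;\le\;P(Y-S/200)+\mathrm{err}.$$

*Proof.* Let $(P_1,P_2)$ be $(P,\hat P)$ in either order, and let $t\in\{1/100,1/200\}$. Using the densities $1\pm\xi$ and $S\ge0$,
$$P_1(Y-2tS)-P_2(Y-tS)\le\bar P\big[\,2\theta|Y|-t(1-3\theta)S\,\big].$$
Where $\theta\le1/6$, the integrand is at most $2(\theta|Y|-tB/4)$. By Lemma A.1(d), this is at most $2(4\cdot10^4)^qH^{q/2-1}\theta^q$.

Where $\theta>1/6$, use $|Y|\le4\bar\varphi$ and $S\le7\bar\varphi$. The integrand is at most $9e^q\le9(6e\theta)^q$.

In both cases it is at most $10^{5q}H^{q/2-1}\theta^q$. Take $(P_1,t)=(P,1/100)$ for the left inequality and $(P_1,t)=(\hat P,1/200)$ for the right. ∎

**Lemma A.3 (The total margin).** *Let $T=\nu[(PY)_+]$. Then $\rho[\Delta]\le\kappa+T$ and $\nu[PS]\le13T+12\kappa$.*

*Proof.* Apply (13) to $\psi\circ\Delta$. This gives
$$\rho[\psi(\Delta)]+\nu[PB]=\nu[PY]\le T.$$
Both terms on the left are nonnegative. So $\nu[PB]\le T$, and $\rho[\Delta]\le\kappa+T$ by Lemma A.1(a).

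Let $G_0=\sum_{t\ge0}\gamma^tP^t(PU)$, and write $V'=V(x')$. We have
$$(V-\gamma V')^2\le2V(V-\gamma V')-(V^2-\gamma V'^2).$$
Here $V-\gamma PV$ is the mean reward, which is nonnegative, and $V\le1$. Taking expectations and summing gives $G_0\le2V-V^2+1/H\le3/2$. In particular $\nu[PU]\le3/2$. The function $G=1+G_0/6$ lies in $[1,5/4]$ and satisfies $G-\gamma PG\ge PU/6$.

Put $\Phi=G\,\psi(\Delta/G)$ and $z=\Delta(x)/G(x)$. By convexity,
$$\Phi(x')\ge\psi'(z)\Delta(x')-h(z)G(x'),$$
with equality at $x'=x$. Therefore
$$\Phi-\gamma P\Phi\le\psi'(z)\,PW-\frac{h(z)\,PU}6\le(PY)_+-\frac{h(\Delta)\,PU}{12}.$$
The last step uses $0\le\psi'(z)\le\psi'(\Delta(x))$ and Lemma A.1(b). Integrating against $\nu$ and using $\rho[\Phi]\ge0$ gives $\nu[h(\Delta)PU]\le12T$. By Lemma A.1(b) again,
$$\nu[PS]\le\nu[PB]+e^2\kappa\,\nu[PU]+\nu[h(\Delta)PU]\le13T+12\kappa.\qquad∎$$

**Proof of Theorem 3.2.** Work on the event of Lemma 3.1, which gives $\hat J\le J$. Assume $C<\infty$. Let $f$ be a survivor and let $w$ be its weight for $g=V$ and a pair $(q,\kappa)$ in the grid.

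We have $Z_f^2\le3(W^2+U)$. Together with $\kappa\varphi\le1$ and Lemma A.1(c), this gives
$$\kappa\,\psi'(\Delta)^2Z_f^2\le12\kappa\varphi(\Delta)^2(W^2+U)\le648\,S.$$
Since $PZ_f=PW$ and $1296\cdot10^{-6}<1/200$, Lemma A.2 yields
$$P(wZ_f-2w^2Z_f^2)\ge10^{-6}\kappa\,\mathbf 1\{A>0\}\,P(Y-S/200)\ge10^{-6}\kappa\,(A_+-\mathrm{err}).$$
By Lemma 3.1,
$$\mu[A_+]\le\frac{4\cdot10^6L}{\kappa n}+\mu[\mathrm{err}]. \tag{15}$$
The other half of Lemma A.2 gives $(PY)_+\le A_++\mathrm{err}+PS/50$. Integrate against $\nu$, and apply $\nu\le K\mu$ to the first two terms, which are nonnegative. By (15) and Lemma A.3,
$$T\le K\Big(\frac{4\cdot10^6L}{\kappa n}+2\mu[\mathrm{err}]\Big)+\frac{13T+12\kappa}{50}.$$
Now $T$ is finite and $K\mu[\mathrm{err}]=C(10^5\sqrt H\varepsilon_q)^q$. Solving for $T$ and using Lemma A.3 gives
$$J-\rho[f]\le2\kappa+\frac{8\cdot10^6KL}{\kappa n}+4C\big(10^5\sqrt H\varepsilon_q\big)^q. \tag{16}$$

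If $KL\ge n$, then (4) is trivial. Otherwise the grid contains a $\kappa$ within a factor two of $\sqrt{KL/n}$.

For an arbitrary $q\ge2$, let $q_0$ be the largest grid point not exceeding $q$, and put $y=10^5\sqrt H\varepsilon_q$. If $y>1/2$, the bound for this $q$ is trivial once $c\ge2\cdot10^5$. Otherwise $y^{q_0}\le2y^q+1/n$. Indeed, $y^{q_0}\le1/n$ if $q_0=\ell$ or $y\le1/n$, and in the remaining case $y^{q_0-q}\le n^{1/\ell}\le2$. Since $\varepsilon_{q_0}\le\varepsilon_q$ and $C/n\le\sqrt{KL/n}$, inequality (16) at $q_0$ proves (4).

Finally, suppose that $A$ in (9) is replaced by an average $\tilde A$ of $n^2$ fresh model draws. The weight is independent of $(r,x')$ given $x$, so Lemma 3.1 still applies. Since $|Y-S/100|\le5/\kappa$,
$$\mathbb E[\mathbf 1\{\tilde A>0\}]\,A\ge A_+-\mathbb E|\tilde A-A|\ge A_+-\frac5{\kappa n}.$$
This changes only the constant in (15). ∎

### A.3 Uniform errors and policy improvement

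**Proof of Theorem 3.3.** Work on the event of Lemma 3.1. Let $f$ survive and take $g=V$. For $\mu$-almost every $x$ we have $P(\cdot|x)\in\mathcal U(x)$, so $k\,PZ_f\ge k^2$. Thus $P(wZ_f-2w^2Z_f^2)\ge3k^2/32$, and $\mu[(k/2)^2]\le11L/n$.

Let $\tilde P$ attain the minimum in (10). Then $\Delta\le\gamma\tilde P\Delta+k$ everywhere. Along the true chain, almost surely, $\tilde P(\cdot|x_t)$ and $P(\cdot|x_t)$ are equivalent, with likelihood ratio in $[1/R,R]$. Let $\Lambda_t$ be the product of the first $t$ ratios. Iterating gives
$$\rho[\Delta]\le\sum_{t\ge0}\gamma^t\,\mathbb E[\Lambda_tk(x_t)].$$
Among mean-one variables in $[1/R,R]$, convexity shows that the $\beta$-th moment is largest for the law on the two endpoints. That moment is $\mathsf m_\eta(\beta)$, so $\mathbb E\Lambda_t^\beta\le\mathsf m_\eta(\beta)^t$.

Apply Hölder's inequality with the time weights $(1-\gamma)\gamma^t$ and $\beta'=\beta/(\beta-1)\ge2$:
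$$\rho[\Delta]\le2H\Big(\frac{1-\gamma}{1-\gamma\mathsf m_\eta(\beta)}\Big)^{1/\beta}\Big(C\mu\big[(k/2)^{\beta'}\big]\Big)^{1/\beta'}.$$
Since $(k/2)^{\beta'}\le(k/2)^2$, this proves (5). ∎

**Proof of Theorem 3.4.** Apply Lemma 2.1 and Theorem 3.2 to each policy, and take a union bound. On the resulting event, $J(\hat\pi)\ge\hat J(\hat\pi)\ge\hat J(\pi)$ for all $\pi\in\Pi$. Now use (4). ∎

### A.4 Lower bounds

One construction gives both (11) and the exponent in Theorem 5.2. Its parameters are a rational $\alpha\in(0,1/4]$, numbers $\omega\in(0,\alpha]$ and $\zeta>0$, and stages $j=0,\dots,j_*$ with biases $\eta_j\in(0,1)$ and integer heights $k_j\ge1$. Put $\bar\eta_j=(1-2\alpha)\eta_j$.

**States.** There are three special states: $\mathsf{start}$, and the absorbing states $\mathsf{sink}$ and $\mathsf{top}$. The other states are grouped into *levels* $z=(j,i)$, for all integers $i<k_j$. We identify $(j,k_j)$ with $(j+1,0)$, and $(j_*,k_{j_*})$ with $\mathsf{top}$. Write $z^\pm=(j,i\pm1)$.

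Each level has $M$ states, where $\alpha M\ge16n^2$ is an integer. A hidden subset of $\alpha M$ of them has type 1, and the rest have type 0.

The initial state is $\mathsf{start}$ with probability $\omega$ and $\mathsf{sink}$ otherwise. Only $\mathsf{start}$ has a choice of actions. One action leads to a uniform state of level $(0,0)$, and the other leads to $\mathsf{sink}$. Both pay zero. The class $\Pi$ consists of the two deterministic policies.

**Transitions.** A state of type $t$ in level $z$ moves to $z^+$ with probability $u_t$, and to $z^-$ otherwise. There are two kinds of stage.

- In an *ordinary* stage, $u_0=(1-\eta_j)/2$ and $u_1=(1+\eta_j)/2$. Every move into one of its levels lands on a uniform state. The true walk therefore has drift $-\bar\eta_j$.
- The last stage may instead be *blocked*, with $\alpha=1/4$ and $\eta_{j_*}=1/2$. Here $u_0=0$ and $u_1=5/6$. Every move into one of its levels lands on a uniform state of type 0. The true walk never climbs in this stage.

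In both cases $\bar u:=\alpha u_0+(1-\alpha)u_1=(1+\bar\eta_j)/2$. The *apparent walk* is the walk on levels that climbs with probability $\bar u$.

The model moves up or down with probability $1/2$ and lands on a uniform state. It is exact at the special states, because stage $0$ will always be ordinary.

**Rewards.** Let $F(z)=\mathbb E\gamma^\tau$, where $\tau$ is the time the apparent walk takes from $z$ to $\mathsf{top}$. Climbing one level in stage $j$ takes mean time $1/\bar\eta_j$. The strong Markov property and Jensen's inequality give
$$0\le F(z^+)-F(z^-)\le1-\gamma^{2/\bar\eta_j}\le\frac2{H\bar\eta_j},\qquad F(0,0)\ge\gamma^{\sum_jk_j/\bar\eta_j}. \tag{17}$$
Define
$$b_{z,t}=\zeta H\big[F(z)-\gamma u_tF(z^+)-\gamma(1-u_t)F(z^-)\big]=\zeta H\gamma\,(\bar u-u_t)\big(F(z^+)-F(z^-)\big).$$
Then $\alpha b_{z,0}+(1-\alpha)b_{z,1}=0$. Also $|b_{z,t}|\le5\zeta$, because $|\bar u-u_t|\le\frac52\bar\eta_j$. We require $5\zeta\le1-u_t$ in every stage.

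Fix a hidden sign $\sigma\in\{\pm1\}$. Outside $\mathsf{start}$, the reward is $(1-\gamma)(1+y)/2$ with $y\in\{\pm1\}$. The mean of $y$ is $0$ at $\mathsf{sink}$ and $\sigma\zeta$ at $\mathsf{top}$. At a state of level $z$ and type $t$,
$$\Pr(\text{up},y)=\frac{u_t}2,\qquad\Pr(\text{down},y)=\frac{1-u_t+\sigma b_{z,t}\,y}2.$$
Substitution in the Bellman equation shows that every state of level $z$ has value $(1+\sigma\zeta F(z))/2$, while $\mathsf{sink}$ has value $1/2$. So each policy has only two possible value functions, whatever the hidden subsets are. The returns of the two policies differ by $\omega\gamma\zeta F(0,0)/2$, and $\sigma$ decides which is better.

**Data.** Let $d(z)$ be the normalized discounted occupancy of the true walk started at $(0,0)$, including $z=\mathsf{top}$. It depends on neither $\sigma$ nor the hidden subsets. Give $z$ data mass $\omega d(z)/(\alpha C)$. Within a level, give a fraction $\alpha$ of this mass to type 0 and $1-\alpha$ to type 1, uniformly within each type.

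Split the remaining mass, which is at least $3/4$, equally among $\mathsf{sink}$ and the two actions at $\mathsf{start}$. Each type in level $z$ has occupancy at most $\omega d(z)$ and data mass at least $\omega d(z)/C$. Hence every policy has concentrability at most $C$.

**Lemma A.4.** *If $d(\mathsf{top})\le1/n$, then every learner has regret at least $\omega\zeta F(0,0)/8$ with probability at least $1/4$ on one of these instances.*

*Proof.* Draw the hidden subsets uniformly and independently across levels. First record only the action, the reward and the two levels of each transition. Since $b_{z,t}$ averages to zero under the data, this record has the same law for both signs, unless the transition starts at $\mathsf{top}$. The chance of any such transition is at most $n\,d(\mathsf{top})/C\le1/4$.

The data mention at most $2n$ states in the levels. Given their levels and types, they are independent and uniform in sets of size at least $\alpha M$. Two coincide with probability at most $2n^2/(\alpha M)\le1/8$. If none coincide, averaging over the hidden subsets makes them uniformly random distinct states of their levels, regardless of type.

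So the two data laws are within total variation $1/4+2/8=1/2$. For one of the signs, with probability at least $1/4$, the learner's policy takes the worse action at least half the time. Some choice of the hidden subsets does as badly as this average. ∎

**Proof of Theorem 5.1.** *The bias.* Take $\alpha=1/4$ and $\zeta=1/30$. Let $j_*\ge1$ be least with $2^{j_*}\ge\sqrt H$, and make the last stage blocked. Set
$$\eta_j=2^{\,j-j_*-1},\qquad k_j=\lceil2q/\eta_j\rceil.$$
Then $1/(4\sqrt H)\le\eta_0\le1/(2\sqrt H)$ and $d(\mathsf{top})=0$.

In an ordinary stage, the true walk ever climbs one level with probability $(1-\bar\eta_j)/(1+\bar\eta_j)\le e^{-\eta_j}$. Thus stage $j$ has $d$-mass at most $e^{-2qj}$.

The model has $\theta\le\eta_j$ in stages $j\le j_*-2$, and $\theta\le1\le4\eta_j$ in the last two stages. Therefore
$$\varepsilon_q^q\le\frac{4\omega}C\sum_je^{-2qj}(4\cdot2^j\eta_0)^q\le\frac{8\omega}C\Big(\frac2{\sqrt H}\Big)^q.$$
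The choice $\omega=\frac18\min\{1,C(\varepsilon\sqrt H/2)^q\}$ ensures $\varepsilon_q\le\varepsilon$.

Finally, $\sum_jk_j/\bar\eta_j\le6q\sum_j\eta_j^{-2}\le128qH$ and $\gamma^H\ge1/4$. By (17), $F(0,0)\ge4^{-128q}$. Lemma A.4 proves (11).

*The sampling error.* Suppose $n\ge K\log N/\varepsilon^2$, where $K=CH$. Let $k=\lfloor\log_2N\rfloor$ and $t=\frac1{10}\sqrt{Kk/n}\le\varepsilon/8$.

Take $k$ equally likely initial states with zero reward, and two absorbing states with values $1$ and $0$. At initial state $i$, one action reaches the good state with probability $1/2+\sigma_it$, where $\sigma_i=\pm1$. The other reaches it with probability $1/2$. The model predicts $1/2$ for both, so $\varepsilon_\infty\le2t\le\varepsilon$.

Give each initial state-action pair data mass $1/(kK)$, and split the rest equally between the absorbing states. Every policy has concentrability at most $C$. There are $2^k$ deterministic policies, each with at most $2^k$ possible value functions.

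Flipping one sign changes the data law by KL divergence at most
$$\frac n{kK}\cdot\frac{4t^2}{1/4-t^2}\le0.18,$$
and hence by total variation at most $0.3$. Under uniform signs, the learner's probability of the wrong action, averaged over initial states, has expectation at least $0.35$. It is therefore at least $0.1$ with probability more than $1/4$. On that event the regret is at least $\gamma t/10$. This gives
$$\mathfrak R_n(q,\varepsilon)\ge c'\sqrt{K\log N/n}\qquad\text{for every }q\in[2,\infty]. \tag{18}$$

Together, (11) and (18) give the lower bound in (12).

*The upper bound.* Use only the given $q$ and $\kappa=\min\{1,\sqrt{KL/n}\}$ in (9), at confidence level $0.2/|\Pi|$. Then $L=O(\log N)$. The proof of (16) applies to any such pair, and the argument for Theorem 3.4 finishes the proof. ∎

**Proof of Theorem 5.2.** For the upper bound, apply Theorem 3.3 to each policy and maximize the estimates. Take $\beta=2$ if $p>2$, and let $\beta\uparrow p$ otherwise. The lower bound of order $n^{-1/2}$ is (18).

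For the remaining lower bound, use a single ordinary stage with $\eta_0=\eta$, $\omega=\alpha$ and $\zeta=(1-\eta)/10$. Then $\varepsilon_\infty\le\eta$. Let $\bar R$ and $\bar p$ be the values of $R$ and $p$ for $\bar\eta_0=(1-2\alpha)\eta$, and let $i_t$ be the height of the walk.

The equation defining $\bar p$ makes $\gamma^t\bar R^{\bar p\,i_t}$ a martingale for the true walk. It also makes $\gamma^t\bar R^{(\bar p-1)i_t}$ a martingale for the apparent walk. Both are bounded until the walk reaches $\mathsf{top}$, and both tend to zero if it never does. Optional stopping gives
$$d(\mathsf{top})=\bar R^{-\bar pk_0},\qquad F(0,0)=\bar R^{-(\bar p-1)k_0}.$$
Choose the least $k_0$ with $d(\mathsf{top})\le1/n$. Then $F(0,0)\ge\bar R^{1-\bar p}\,n^{-(1-1/\bar p)}$, and Lemma A.4 gives regret at least a constant times $n^{-(1-1/\bar p)}$.

This holds for every rational $\alpha\in(0,1/4]$, and $\bar p\to p$ as $\alpha\to0$. This proves the exponent. By Remark 4, $p>2$ for $\eta<\eta_c$ and $p<2$ for $\eta>\eta_c$. ∎
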